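\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Diagonal runs of well-conditioned Pad\'e approximants are short}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckermann and Matos call a Pad\'e approximant well-conditioned if an associated Sylvester-like matrix $S$ has a modest condition number. We ask whether some power series has a whole diagonal of well-conditioned approximants, and show that none has. There is an absolute constant $\gamma>1$ such that, for every series, one of any $L+1$ consecutive entries of a diagonal satisfies $\kappa(S)\geq\gamma^L$, up to a factor polynomial in the degrees. Moreover, if the entries are nondegenerate and robust, then a run of logarithmic length already produces a pole in a fixed disk $|z|<\rho<1$.

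Both results follow from an inequality for continued fractions whose convergents have no poles in the unit disk, which improves in this case P\'olya's bound for Hankel determinants. The constants are not explicit. In the opposite direction, we construct series with infinitely many runs of logarithmic length on which $\kappa(S)$ is polynomially bounded, and series for which it is polynomially bounded for $N^{1-\epsilon}$ of the first $N$ diagonal entries.
\end{abstract}

\noindent{\bf AMS Classification (2020):} 41A21, 30B70, 65F35

\section{Introduction and statement of the main results}\label{sec1}

Let $f(z)=\sum_{j\ge0}c_jz^j$ be a formal power series with complex coefficients, and let $\mathcal P_n$ be the space of polynomials of degree at most $n$. The $[m|n]$ Pad\'e approximant of $f$ is the rational function $r=p/q$ determined by
\begin{equation}\label{pade}
 p\in\mathcal P_m,\qquad 0\neq q\in\mathcal P_n,\qquad qf-p=\mathcal O(z^{m+n+1}),
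\end{equation}
see \cite{BGM}. It is {\em nondegenerate} if, in lowest terms, $\deg p=m$ or $\deg q=n$. Two difficulties limit its use: the linear system \eqref{pade} may be ill-conditioned, and $r$ may have spurious poles at places where $f$ is analytic.

Gonnet, G\"uttel and Trefethen \cite{GGT} deal with the first difficulty by lowering the degrees until the system has full numerical rank. The resulting {\em robust} approximants may still have spurious poles. This was shown by Mascarenhas \cite{Ma} for a specially designed series along the degrees $2^k-2$, and observed by Beckermann and Matos \cite{BM} for random series. The latter authors introduced the smaller class of {\em well-conditioned} approximants, and proved that these have neither Froissart doublets nor small residuals in the unit disk, see also \cite{BLM}.

One would therefore like to compute only well-conditioned approximants, and this raises the question of how many there are. Is there at least one series for which every entry on a diagonal of the Pad\'e table is well-conditioned? For Stieltjes functions this is ruled out by the growth of the condition number of positive definite Hankel matrices \cite{Be00}. It is also ruled out if the approximants converge quickly on the closed unit disk \cite[Theorem~1.4]{BM}. Neither argument applies to a general series having the unit circle as a natural boundary, and such series are the natural candidates: in \cite[Example~2.3]{BM} all computed approximants of a random series are robust. We show that the answer is negative for every series.

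Let us fix some notation. We write $\D$ for the open unit disk and $\|\cdot\|$ for the Euclidean and the spectral norm, and we identify polynomials with their coefficient vectors. For a matrix $A$ of full row rank, $\kappa(A)=\|A\|\,\|A^\dagger\|$. As in \cite{BM}, before forming any matrix for the type $[m|n]$ we divide $f$ by
\begin{equation}\label{scaling}
 \nu=\bigl(|c_0|^2+\dots+|c_{m+n}|^2\bigr)^{1/2},
\end{equation}
provided that $\nu\ne0$. Then $T$ and $S$ are the matrices, in the bases of monomials, of the maps from $\mathcal P_m\times\mathcal P_n$ to $\mathcal P_{m+n}$ given by
\[
 T:(x,y)\mapsto x-fy \bmod z^{m+n+1},\qquad S:(x,y)\mapsto qx-py .
\]
The matrix $S$ has full row rank if and only if $r$ is nondegenerate \cite[Lemma~3.1]{BM}; otherwise we put $\kappa(S)=\infty$. A nondegenerate approximant is robust if $\kappa(T)$ is modest, and well-conditioned if $\kappa(S)$ is modest. In informal statements we read ``modest'' as ``bounded by a fixed power of the degrees''.

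\subsection{Runs of well-conditioned and of robust approximants}

A {\em run of length $L$} is a sequence $r_0,\dots,r_L$, where $r_j$ is the $[m+j|n+j]$ Pad\'e approximant of $f$ and $m,n\geq0$. We denote the corresponding matrices by $T_j,S_j$ and put $N=m+n+2L+1$. The letter $B$ stands for positive absolute constants which may change from line to line, and $a\lesssim b$ means that $a\le BN^Bb$.

\begin{theorem}\label{thm_runs}
There is an absolute constant $\gamma>1$ such that, for every formal power series and every run of length $L$,
\[
 \max_{0\le j\le L}\kappa(S_j)\gtrsim\gamma^L .
\]
\end{theorem}

Thus a run with $\kappa(S_j)\le K$ has length at most $B\log(2KN)$, and $\limsup_j\kappa(S_j)^{1/j}\ge\gamma$ on every diagonal of every Pad\'e table. The next statement identifies what goes wrong if the linear systems themselves are harmless.

\begin{theorem}\label{thm_poles}
There are absolute constants $\rho<1$ and $\gamma>1$ with the following property. If all approximants of a run of length $L$ are nondegenerate and have no poles in $|z|<\rho$, then
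\[
 \max_{0\le j\le L}\kappa(T_j)\gtrsim\gamma^L .
\]
\end{theorem}

In other words, every run of nondegenerate approximants with $\kappa(T_j)\le K$ and of length at least $B\log(2KN)$ contains one with a pole in $|z|<\rho$. If $f$ is analytic in $\D$, this pole is spurious. So the phenomenon found in \cite{Ma,BM} for particular series occurs in every sufficiently long run of robust approximants.

\subsection{Continued fractions without poles}

The denominators of a run of nondegenerate approximants satisfy a three-term recurrence. Both theorems are consequences of the following property of such recurrences, whose proof takes up most of the paper.

\begin{theorem}\label{thm_gap}
There are absolute constants $\beta<1$ and $B$ with the following property. Let $q_0,\dots,q_L$, $L\geq1$, be analytic and without zeros in $\D$, with $q_j(0)=1$ and
\begin{equation}\label{rec}
 q_{j+1}(z)=(1-a_jz)\,q_j(z)-b_jz^2q_{j-1}(z),\qquad j=1,\dots,L-1,
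\end{equation}
for some $a_j,b_j\in\mathbb C$. Then $|b_1b_2\cdots b_{L-1}|\le B\beta^L$.
\end{theorem}

The point is that $\beta$ is strictly smaller than $1$. The closest earlier results we know of correspond to $\beta=1$. By a theorem of Gonchar \cite{Go}, diagonal Pad\'e approximants without poles in $\D$ converge there, so that $f$ is analytic in $\D$. P\'olya's capacity bound \cite{Po} then gives $\limsup|\tau_n|^{1/n^2}\le1$ for the Hankel determinants $\tau_n$ of $f$. Analyticity alone gives no more, whereas Theorem~\ref{thm_gap} replaces $1$ by $\sqrt\beta$ for nonvanishing $\tau_n$, see Example~\ref{exa_hankel}. For some $q$-series with a natural boundary, poles inside the disk have been found from explicit formulas \cite{LS,Lu}.

The proof is by contradiction. If the theorem fails, there is a stationary random recurrence without zeros in $\D$ and with $\E\log|b_j|\ge0$. We show that its transfer matrices grow slowly, and deduce that $q_{j+1}/q_j$ has bounded Nevanlinna characteristic. This is incompatible with a theorem of Cantor \cite{Ca} on Hankel determinants. The argument gives no numerical value for $\beta$, $\rho$ or $\gamma$.

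\subsection{Series with many well-conditioned approximants}

Our last result shows that Theorem~\ref{thm_runs} has the right order of growth, and that well-conditioned approximants may be quite frequent once gaps are allowed.

\begin{theorem}\label{thm_many}
\begin{description}
\item[(a)] For any integers $0<n_1<n_2<\cdots$ there is a function $f$, analytic in $\D$ and continuous on $\overline\D$, whose $[n_k|n_k]$ Pad\'e approximants converge to $f$ uniformly on $\overline\D$ and satisfy $\kappa(S)\le B^k$.
\item[(b)] For any $\epsilon>0$ there are $\alpha>0$ and a function $f$ analytic in $\D$ such that, for all sufficiently large $N$, the $[n|n]$ Pad\'e approximant satisfies $\kappa(S)\le n^\alpha$ for at least $N^{1-\epsilon}$ indices $n\le N$.
\end{description}
\end{theorem}

In \S\ref{sec2} we illustrate these statements. The stationary recurrence is constructed in \S\ref{sec3}, and Theorem~\ref{thm_gap} is proved in \S\ref{sec4}. We deduce Theorems~\ref{thm_runs} and~\ref{thm_poles} in \S\ref{sec5} and prove Theorem~\ref{thm_many} in \S\ref{sec6}. Open questions are collected in \S\ref{sec7}.

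\section{Some examples}\label{sec2}

\begin{example}\label{exa_jacobi}
Let $J$ be a complex tridiagonal matrix of order $L$, and let $J_j$ be its leading principal submatrix of order $j$. The polynomials $q_j(z)=\det(I-zJ_j)$ satisfy \eqref{rec} with $b_j=J_{j,j+1}J_{j+1,j}$. Hence, if every $J_j$ has spectral radius at most $1$, the product of all off-diagonal entries of $J$ has modulus at most $B\beta^L$. The Chebyshev case $a_j=0$, $b_j=1/4$ shows that $\beta\ge1/4$.
\end{example}

\begin{example}\label{exa_hankel}
Suppose that $\tau_n=\det(c_{i+j})_{i,j=0}^{n-1}\neq0$ for all large $n$. The denominators of the $[n-1|n]$ approximants then satisfy \eqref{rec} with $b_n=\tau_{n+1}\tau_{n-1}/\tau_n^2$, see \cite{BGM,Wa}. If they have no zeros in $|z|<R$ for all large $n$, then Theorem~\ref{thm_gap}, applied to $q_n(Rz)$, bounds $|\tau_{n+1}/\tau_n|$ by a multiple of $(\beta/R^2)^n$. Therefore
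\[
 \limsup_{n\to\infty}|\tau_n|^{1/n^2}\le\sqrt\beta/R .
\]
If in addition the $c_j$ are integers, the left-hand side is at least $1$. So for every $R>\sqrt\beta$ infinitely many of these approximants have a pole in $|z|<R$. This applies for instance to the Thue--Morse function $\prod_{k\geq 0}(1-z^{2^k})$, which is analytic in $\D$ and whose Hankel determinants do not vanish \cite{APWW}.
\end{example}

\begin{example}\label{exa_sharp}
In Theorem~\ref{thm_many}(a), let the $n_k$ run through the blocks $2^L,2^L+1,\dots,2^L+L$ for $L=2,4,8,\dots$. In the block $L$ we have $k\le3L$, so $\kappa(S)$ is bounded by a fixed power of $n_k$. We obtain infinitely many well-conditioned runs of logarithmic length, which by Theorem~\ref{thm_runs} is the largest possible order. It is suggested in \cite[\S7]{BM} that only finitely many well-conditioned entries of a diagonal can be close to $f$ in the whole disk. The example shows that this requires a stricter reading of ``modest'' than ours.
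\end{example}

\section{Compactness and a stationary recurrence}\label{sec3}

In this section and the next one, $r$ denotes a radius, $\av{g}_r$ is the mean of $g$ over the circle $|z|=r$, and $\av g=\av g_1$. We write $x^\pm=\max\{\pm x,0\}$.

In Theorem~\ref{thm_gap} we may suppose that all $b_j\neq0$. The ratios $u_j=q_{j+1}/q_j$ satisfy
\begin{equation}\label{riccati}
 u_j=1-a_jz-b_jz^2/u_{j-1}.
\end{equation}
Hence $u_1,\dots,u_{L-1}$ belong to the family $\mathcal F$ of functions $u(z)=1-az-bz^2+\cdots$ with $b\ne0$ which are analytic and without zeros in $\D$, and satisfy $u(z)\ne1-az$ for $z\ne0$. Normal families of such ratios are a familiar tool for complex Jacobi matrices, see \cite{Be01}. We include a proof of the version we need.

\begin{lemma}\label{lem_normal}
The family $\mathcal F$ is locally uniformly bounded in $\D$.
\end{lemma}
\begin{proof}
The function $X=u/(1-az)$ has no zeros in $\D$, its only possible pole is a simple one at $1/a$, and $X-1$ has only a double zero at the origin. Take a sequence in $\mathcal F$. By Montel's theorem we may pass to a subsequence along which $a\to a_*\in\overline{\mathbb C}$ and $X\to X_*$ locally uniformly, in the chordal metric, in $\D\setminus\{0,1/a_*\}$. By Hurwitz's theorem, $X_*$ is identically $0$, identically $\infty$, or analytic without zeros. Notice that $\av{\log|X|}_r=-\log^+|ar|$.

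If $a_*=\infty$, it follows that $X_*\equiv0$. The winding number of $X-1$ along $|z|=1/2$ is then eventually $0$, whereas the argument principle gives $2-1=1$. So $a_*$ is finite, and the same mean value shows that $X_*\not\equiv\infty$. Thus the subsequence of functions $u$ is bounded on every circle $|z|=r\neq1/|a_*|$, and we conclude by the maximum principle.
\end{proof}

The closure $\overline{\mathcal F}$ is therefore a compact metrizable space of functions without zeros, on which $a$ and $b$ are continuous and bounded. Let $\mathcal X$ be the set of sequences $(u_j)_{j\in\mathbb Z}$ in $\overline{\mathcal F}$ which satisfy \eqref{riccati} for all $j$.

\begin{lemma}\label{lem_stationary}
If Theorem~\ref{thm_gap} is false, there is a shift-invariant probability measure on $\mathcal X$ with
\begin{equation}\label{drift}
 \E\log|b_0|\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
For each $i\ge2$ there is an example of some length $L=L_i$ with $|b_1\cdots b_{L-1}|>i(1-1/i)^L$. Since the $b_j$ are bounded, $L_i\to\infty$. Extend $u_1,\dots,u_{L-1}$ periodically, and put the uniform distribution on the $L-1$ shifts of this sequence. These measures on $\overline{\mathcal F}^{\,\mathbb Z}$ have a weak limit point, which is shift-invariant. For fixed $j$, the closed condition \eqref{riccati} has probability at least $1-1/(L_i-1)$, and thus holds almost surely in the limit. Finally, $\log|b_0|$ is upper semicontinuous and bounded above, which gives \eqref{drift}.
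\end{proof}

For a sequence in $\mathcal X$ we define $q_j$, $j\in\mathbb Z$, by $q_0=1$ and $q_{j+1}=u_jq_j$, and we put
\[
 d_j=\log^+|u_j|,\qquad
 v_j=\begin{bmatrix}q_{j+1}\\ zq_j\end{bmatrix},\qquad
 A_j=\begin{bmatrix}1-a_jz&-b_jz\\ z&0\end{bmatrix},\qquad
 M_{i,j}=A_j\cdots A_{i+1}.
\]
Then $v_j=M_{i,j}v_i$ for $i\le j$, $\det A_j=b_jz^2$, and $\|A_j\|\le B$ on $\overline\D$. Also, $\log|q_j|$ is harmonic in $\D$ and vanishes at $0$. For $1/2\le|z|=r<1$ we thus have
\begin{equation}\label{vq}
 \bigl|\,\log\|v_j\|-\log|q_j|-d_j\bigr|\le1,\qquad \av{\log\|v_j\|}_r\le1+\av{d_j}_r .
\end{equation}
The mean $\av{d_j}_r$ is the Nevanlinna characteristic of $u_j$, and is nondecreasing in $r$. We get a first bound for it by imitating the proof of Nevanlinna's second main theorem.

\begin{lemma}\label{lem_log}
For every sequence in $\mathcal X$ and $0<r<1$ we have $\av{d_j}_r\le B\log\frac2{1-r}$.
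\end{lemma}
\begin{proof}
Let $t(r)<\infty$ be the supremum of $\av{d_j}_r$ over $\mathcal X$ and $j$, and let $\phi_j=\log u_j$ with $\phi_j(0)=0$. Since $\av{|{\rm Re}\,\phi_j|}_R=2\av{d_j}_R$, the Schwarz formula gives $|\phi_j'(z)|\le4t(R)/(R-r)^2$ for $|z|=r<R<1$. Differentiating $u_j-1+a_jz=-b_jz^2e^{-\phi_{j-1}}$, we find that $u_j=U/V$ with
\[
 U=(1-a_jz)(2-z\phi_{j-1}')+a_jz,\qquad V=2-z\phi_{j-1}'-z\phi_j' .
\]
Now $d_j=\log\max\{|U|,|V|\}-\log|V|$ and $\av{\log|V|}_r\ge\log|V(0)|>0$. Hence
\[
 t(r)\le B+2\log\frac1{R-r}+\log(1+t(R))\le B+2\log\frac1{R-r}+\frac{t(R)}2 .
\]
The claim follows by iterating this inequality along the radii $r+(1-2^{-i})(1-r)/2$, $i\geq0$, on which $t$ is bounded.
\end{proof}

\section{Hankel determinants and proof of Theorem~\ref{thm_gap}}\label{sec4}

\subsection{Two determinant estimates}

Let $v$ be a column of two power series. Consider the map $\xi\mapsto\xi v\bmod z^{2k}$, which sends rows $\xi\in\mathcal P_{k-1}^2$ to $\mathcal P_{2k-1}$, and denote by $\Delta_k(v)$ the modulus of its determinant in the bases of monomials. For a scalar series $\varphi$ and $r>0$ we have
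\begin{equation}\label{cov}
 \Delta_k(\varphi v)=|\varphi(0)|^{2k}\Delta_k(v),\qquad \Delta_k(v(r\,\cdot))=r^{k^2}\Delta_k(v).
\end{equation}
Dividing $v_j$ by $q_{j+1}$, we see that $\Delta_k(v_j)$ is the modulus of the Hankel determinant of order $k$ of the series $1/u_j$. By \eqref{riccati}, this series is a J-fraction with partial numerators $-b_jz^2,-b_{j-1}z^2,\dots$, and the classical product formula \cite[Chapter~XI]{Wa} gives
\begin{equation}\label{product}
 \Delta_k(v_j)=\prod_{i=1}^{k-1}|b_{j+1-i}|^{k-i}.
\end{equation}

The first estimate is due to Cantor \cite{Ca}, and we recall its short proof. The second one is a weighted variant.

\begin{lemma}\label{lem_cantor}
For a sequence in $\mathcal X$ with $\sup_r\av{d_0}_r<\infty$ we have $\Delta_k(v_0)^{1/k}\to0$.
\end{lemma}
\begin{proof}
Since $u_0$ is in the Nevanlinna class, there is an analytic $\varphi$ without zeros such that $\theta=\varphi v_0=(\theta_1,\theta_2)^t$ satisfies $\|\theta\|\le1$ in $\D$. Here $\theta_1(0)\ne0$. Let $\theta_1^D,\theta_2^D$ be the Taylor sections of degree $D$, and let $\epsilon_D$ be the $L^2$ norm of $\theta_2^D\theta_1-\theta_1^D\theta_2$ on the unit circle, so that $\epsilon_D\to0$. For $k>D$, the rows
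\[
 z^i(\theta_2^D,-\theta_1^D)\quad(0\le i<k-D),\qquad z^i(0,1)\quad(k-D\le i<k),\qquad z^i(1,0)\quad(0\le i<k)
\]
form a basis of $\mathcal P_{k-1}^2$ with determinant $\pm\theta_1(0)^{k-D}$. Hadamard's inequality for their images gives $|\theta_1(0)|^{k-D}\Delta_k(\theta)\le\epsilon_D^{k-D}$. It remains to use \eqref{cov}, and to let first $k$ and then $D$ tend to infinity.
\end{proof}

\begin{lemma}\label{lem_hadamard}
Let $v$ be analytic on $\overline\D$ and nonzero on the unit circle. Let $W\ge I$ be a Hermitian $2\times2$ matrix of trigonometric polynomials of degree at most $D\le k$. Then
\[
 \log\Delta_k(v)\le k\,\av{\log v^*Wv}-\frac{k-D}2\,\av{\log\det W}.
\]
\end{lemma}
\begin{proof}
By \eqref{cov} we may multiply $v$ by an outer function, and thus suppose that $v^*Wv=1$ on the circle. By the matrix Fej\'er--Riesz theorem \cite{Ro}, $W=G^*G$ for a matrix polynomial $G$ of degree at most $D$ whose determinant has no zeros in $\D$. In particular, $\log|\det G(0)|=\frac12\av{\log\det W}$. The rows of $z^iG$, $0\le i<k-D$, and of $z^iI$, $k-D\le i<k$, form a basis of $\mathcal P_{k-1}^2$, whose matrix is block triangular with determinant $\pm\det G(0)^{k-D}$. Their images have norm at most $1$, because $\|v\|\le\|Gv\|=1$ on the circle. Hadamard's inequality gives $|\det G(0)|^{k-D}\Delta_k(v)\le1$.
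\end{proof}

With $W=I$, $v=v_j(r\,\cdot)$ and $r=e^{-1/(2k)}$, we obtain from \eqref{vq} and \eqref{cov} that
\begin{equation}\label{crude}
 \frac1k\log\Delta_k(v_j)\le3+2\av{d_j}_{r}.
\end{equation}

\subsection{Growth of the transfer matrices}

For the rest of this section we suppose that Theorem~\ref{thm_gap} is false, and work with the measure of Lemma~\ref{lem_stationary}. Almost surely all $b_j\neq0$, and by \eqref{drift} and \eqref{product},
\begin{equation}\label{positive}
 \E\log\Delta_k(v_0)\ge0,\qquad k\ge1 .
\end{equation}

\begin{lemma}\label{lem_H}
For $j\ge1$, the quantity $H_j=\log|b_1\cdots b_j|$ satisfies $\E H_j^-\le B\log^2(2j)$.
\end{lemma}
\begin{proof}
Put $H_0=0$ and $\overline H_j=\frac1j\sum_{i=0}^{j-1}H_i$. By \eqref{product}, $\log\Delta_{j+1}(v_j)=j(H_j-\overline H_j)$. Hence $H_j-\overline H_j\le B\log(2j)$ by \eqref{crude} and Lemma~\ref{lem_log}. Since $\overline H_1=0$ and $\overline H_{j+1}-\overline H_j=(H_j-\overline H_j)/(j+1)$, summation gives $H_j\le B\log^2(2j)$. Finally, $\E H_j^-\le\E H_j^+$ by \eqref{drift}.
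\end{proof}

Let $\lambda_{i,j}=\log\max_{|z|\le1}\|M_{i,j}(z)\|$. The upper left entry of $M_{i,j}(0)$ is $1$, so that $0\le\lambda_{i,j}\le B(j-i)$. We need to save a power in this trivial bound.

\begin{lemma}\label{lem_growth}
For $j\ge1$ we have $\E\lambda_{0,j}\le Bj^{7/8}$.
\end{lemma}
\begin{proof}
We may suppose that $j$ is large. Write $M=M_{0,j}$, and let $\Lambda=Bj$ be the trivial bound for $\lambda_{0,j}$. The idea is that, if $M$ were large, a suitable combination of the norms $\|v\|$ and $\|Mv\|$ in Lemma~\ref{lem_hadamard} would make $\Delta_k(v_0)$ too small for \eqref{positive}. In order to balance these two norms, we first look for a circle on which
\[
 x=\log\|v_j\|-\log\|v_0\|
\]
is close to a trigonometric polynomial of low degree.

Put $\sigma=\lceil\sqrt j\,\rceil$, and $k_s=j^{4s}$, $r_s=e^{-1/k_s}$ for $s=1,\dots,\sigma$. By Lemma~\ref{lem_log},
\begin{equation}\label{dsmall}
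 \av{d_0+d_j}_{r_s}\le B\sqrt j\,\log j .
\end{equation}
Let $y=\log|q_j|$. From \eqref{vq} and $|\det M|=e^{H_j}|z|^{2j}$ we get on all these circles
\begin{equation}\label{xy}
 |x-y|\le d_0+d_j+2,\qquad -\Lambda-H_j^--1\le x\le\Lambda .
\end{equation}
On $|z|=r_\sigma$ we write $y=y_1+y_2$, where $y_1$ is the truncation of $y$ to the interval $[-\Lambda,\Lambda]$, and we extend $y_1,y_2$ harmonically to the interior. As $y$ is harmonic, $y=y_1+y_2$ holds there too. By \eqref{dsmall}, \eqref{xy} and Lemma~\ref{lem_H},
\begin{equation}\label{y2}
 \E\av{|y_2|}_{r_s}\le\E\av{|y_2|}_{r_\sigma}\le B\sqrt j\,\log j .
\end{equation}
The function $y_1(r_s\,\cdot)-y_1(r_{s-1}\,\cdot)$ is obtained from $y_1(r_\sigma\,\cdot)$ by a Fourier multiplier. These multipliers are nonnegative and their sum over $s=2,\dots,\sigma$ is at most $1$. By Parseval's identity, the squares of the $L^2$ norms of these $\sigma-1$ functions add up to at most $\Lambda^2$. Hence there is a nonrandom $s\geq2$ with
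\begin{equation}\label{y1}
 \E\av{|y_1(r_s\,\cdot)-y_1(r_{s-1}\,\cdot)|}\le\Lambda/\sqrt{\sigma-1}\le Bj^{3/4}.
\end{equation}
We fix this $s$ and put $k=k_s$, $r=r_s$. By the gradient estimate for bounded harmonic functions, $y_1(r_{s-1}\,\cdot)$ has Lipschitz constant at most $B\Lambda k_{s-1}$. Jackson's theorem provides a real trigonometric polynomial $\psi$ of degree at most $Bjk_{s-1}$ which differs from it by at most $1$. In particular $|\psi|\le\Lambda+1$, and \eqref{dsmall}--\eqref{y1} give
\begin{equation}\label{xpsi}
 \E\av{|x(r\,\cdot)-\psi|}\le Bj^{3/4}.
\end{equation}

We now define the weight. From here on $v_0,v_j,x$ and $M$ are evaluated at $r\zeta$, $|\zeta|=1$. Inserting $-2\psi$ into a Taylor polynomial of the exponential of degree $\lceil B\Lambda\rceil$, we obtain a trigonometric polynomial $w$ with $1/2\le we^{2\psi}\le2$. The matrix $W=I+wM^*M$ has degree $D\le Bj^2k_{s-1}=Bk/j^2\le k$, and
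\begin{gather*}
 v_0^*Wv_0=\|v_0\|\,\|v_j\|\,(e^{-x}+we^x)\le3\,\|v_0\|\,\|v_j\|\,e^{-\psi+|x-\psi|},\\
 \tfrac12e^{-2\psi}\|M\|^2\le\det W\le e^{Bj}.
\end{gather*}
In Lemma~\ref{lem_hadamard} the two terms $\av\psi$ cancel, and $\frac Dk\av{\log\det W}$ is bounded. With \eqref{cov} we get
\[
 \frac1k\log\Delta_k(v_0)+\av{\log\|M\|}\le\av{\log\|v_0\|+\log\|v_j\|+|x-\psi|}+B .
\]
Taking expectations and using \eqref{positive}, \eqref{vq}, \eqref{dsmall} and \eqref{xpsi}, we arrive at $\E\av{\log\|M\|}_r\le Bj^{3/4}$.

It remains to pass to the maximum. On $|z|=r$ we have $\log\|M\|\ge\frac12\log|\det M|\ge-H_j^--1$, and so $\E\av{\log^+\|M\|}_r\le Bj^{3/4}$ by Lemma~\ref{lem_H}. Let $\eta=j^{-1/8}$. We bound the subharmonic function $\log^+\|M\|$ on $|z|=(1-\eta)r$ by its Poisson integral. Since $M$ is a polynomial of degree at most $j$, it follows that
\[
 \lambda_{0,j}\le\frac2\eta\,\av{\log^+\|M\|}_r+j\log\frac1{(1-\eta)r},
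\]
and both terms have expectation at most $Bj^{7/8}$.
\end{proof}

\subsection{The characteristic is bounded}

If $d_i(z)$ and $d_j(z)$ are both large, then a solution of the recurrence almost vanishes at two indices, and an entry of the transfer matrix between them must be small at $z$. The following lemma shows that this is rare.

\begin{lemma}\label{lem_cartan}
Let $P\in\mathcal P_J$ satisfy $P(0)=1$ and $|P|\le e^\lambda$ on $\overline\D$, where $1\le\lambda\le J$. For $t\ge1$, the subset of the unit circle on which $\log^-|P|>Bt\sqrt{J\lambda}$ has length at most $Be^{-t}$.
\end{lemma}
\begin{proof}
Put $\eta=\sqrt{\lambda/J}$, and divide the circle into arcs of length between $\eta/2$ and $\eta$. By Jensen's inequality $\av{\log^-|P|}\le\lambda$, so each arc contains a point $z_0$ with $\log|P(z_0)|\ge-4\pi\lambda/\eta$. On the disk $|z-z_0|\le2e\eta$ we have $\log|P|\le\lambda+2eJ\eta$. Hence the maximum $\mu$ of $\log|P/P(z_0)|$ on this disk is at most $B\sqrt{J\lambda}$. The minimum modulus theorem \cite[Chapter~I, Theorem~11]{Le} states that, for $0<\epsilon<1$,
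\[
 \log|P(z)/P(z_0)|\ge-\Bigl(2+\log\frac{3e}{2\epsilon}\Bigr)\mu
\]
in $|z-z_0|\le\eta$, outside a union of disks whose radii add up to at most $4\epsilon\eta$. We take $\epsilon=e^{-t}$ and sum over the arcs.
\end{proof}

\begin{lemma}\label{lem_bounded}
We have $\E\av{d_0}_r\le B$ for all $r<1$.
\end{lemma}
\begin{proof}
Let $J\ge2$ and $\lambda=1+\max_{1\le i\le j\le J}\lambda_{i,j}$. With $\ell=\lceil\sqrt J\,\rceil$, each of the matrices $M_{i,j}$ is a product of at most $2\ell$ single factors and of some of the $\ell$ blocks $M_{t\ell,(t+1)\ell}$, $0\le t<\ell$. By stationarity and Lemma~\ref{lem_growth},
\begin{equation}\label{maximal}
 \E\lambda\le B\ell+B\ell\cdot\ell^{7/8}\le BJ^{15/16}.
\end{equation}

For $1\le i<j\le J$, let $(P_{ij},\widetilde P_{ij})$ be the first row of $M_{i,j-1}$. Then $P_{ij}(0)=1$ and
\[
 q_j=P_{ij}\,q_{i+1}+\widetilde P_{ij}\,zq_i .
\]
At a point of $\D$ where $d=\min\{d_i,d_j\}>0$ we have $|q_i|\le e^{-d}|q_{i+1}|$ and
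\[
 |q_j|\le e^{-d}|q_{j+1}|\le e^{\lambda-d}\|v_i\|\le\sqrt2\,e^{\lambda-d}|q_{i+1}|,
\]
and therefore $|P_{ij}|\le3e^{\lambda-d}$. Consequently the second largest of the numbers $d_1,\dots,d_J$, which we call $Y_J$, satisfies
\[
 Y_J\le\lambda+\log3+\max_{i<j}\log^-|P_{ij}| .
\]
We apply Lemma~\ref{lem_cartan} to the fewer than $J^2$ polynomials $P_{ij}(r\,\cdot)$, with the degree bound $\lceil BJ\rceil\ge\lambda$. A union bound and integration over $t$ give $\av{Y_J}_r\le B\sqrt{J\lambda}\,\log J$. By \eqref{maximal},
\begin{equation}\label{second}
 \E\av{Y_J}_r\le BJ^{31/32}\log J .
\end{equation}

Now let $d_1,\dots,d_{2^s}$ play a knockout tournament, in which the maxima of the two halves of each dyadic block are compared. Every number except the overall winner loses exactly once, and the loser in a block is at most the second largest number of that block. There are $2^{s-t}$ blocks of length $2^t$. On $|z|=r$ the winner is bounded by a constant $B(r)$, by Lemma~\ref{lem_normal}. Thus stationarity and \eqref{second} yield
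\[
 2^s\,\E\av{d_0}_r\le B(r)+\sum_{t=1}^s2^{s-t}\,\E\av{Y_{2^t}}_r\le B(r)+2^sB\sum_{t\ge1}t\,2^{-t/32}.
\]
We divide by $2^s$ and let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_gap}]
By Lemma~\ref{lem_bounded} and monotone convergence, $\Theta=\sup_r\av{d_0}_r$ is integrable. The random variables $\frac1k\log\Delta_k(v_0)$ are bounded above by $3+2\Theta$ according to \eqref{crude}, and tend to $-\infty$ almost surely according to Lemma~\ref{lem_cantor}. By Fatou's lemma their expectations tend to $-\infty$. This contradicts \eqref{positive}.
\end{proof}

\section{Proofs of Theorem~\ref{thm_runs} and of Theorem~\ref{thm_poles}}\label{sec5}

Consider a run of nondegenerate approximants $r_j=p_j/q_j$ of the unscaled series $f$. We write $m_j=m+j$, $n_j=n+j$, $N_j=m_j+n_j+1$, and $\nu_j$ for the corresponding norm \eqref{scaling}. Since $p_j(0)=c_0q_j(0)$ and $p_j,q_j$ are coprime, we may normalize by $q_j(0)=1$. Define $h_j$ by
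\[
 q_jf-p_j=h_jz^{N_j}+\mathcal O(z^{N_j+1}).
\]
For $j<L$ we have $h_j\ne0$, since otherwise $(zp_j,zq_j)$ would solve \eqref{pade} for the next type, and $r_{j+1}=r_j$ would be degenerate. For $0<j<L$, $b_j=h_j/h_{j-1}$ and a suitable $a_j$, the pair $(1-a_jz)(p_j,q_j)-b_jz^2(p_{j-1},q_{j-1})$ solves \eqref{pade} for the next type. By uniqueness,
\begin{equation}\label{bh}
 \text{the recurrence \eqref{rec} holds with } b_j=h_j/h_{j-1}.
\end{equation}
We first show that the $h_j$ cannot decay much along a robust run.

\begin{lemma}\label{lem_link}
Suppose in addition that $L\ge4$ and that $r_L$ has no poles in $|z|<1/2$. With $K=\max_j\kappa(T_j)$ we have $\min\{|h_2|,|h_3|\}\lesssim K^6|h_{L-1}|$.
\end{lemma}
\begin{proof}
For $j\geq2$, let $C_j$ be the $n_j\times(n_j+1)$ Toeplitz matrix which maps $x\in\mathcal P_{n_j}$ to the coefficients of $xf$ of orders $m_j+1,\dots,m_j+n_j$. Its kernel is spanned by $q_j$, and its smallest singular value is at least $\nu_j/K$ by \cite[Lemma~3.2]{BM}. Hence every $x\in\mathcal P_{n_j}$ can be written as
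\begin{equation}\label{decomp}
 x=\mu q_j+e,\qquad \mu\in\mathbb C,\quad e\perp q_j,\quad\|e\|\le K\|C_jx\|/\nu_j .
\end{equation}

Take first $j=L$ and $x=zq_{L-1}$, for which $\|C_Lx\|=|h_{L-1}|$. Comparing the first two coefficients gives $1=e'(0)-e(0)q_L'(0)$. The assumption on the poles implies $|q_L'(0)|\le2N$. So $\|e\|\gtrsim1$, that is,
\begin{equation}\label{lower}
 \nu_L\lesssim K|h_{L-1}| .
\end{equation}

It remains to show that $\min\{|h_2|,|h_3|\}\lesssim K^5\nu_L$. We may scale $f$ such that $\nu_2=1$, and suppose that $|h_2|\ge1$. Since $n_2\ge2$, the first row of $C_3$ has norm at most $\nu_2$, and thus $\nu_3\le K$.

Apply \eqref{decomp} with $j=2$ to $x=(q_2-1)/z$. Here $|\mu|\le\|x\|/\|q_2\|\le1$ and $\|C_2x\|\le|h_2|+\nu_3$, so that $\|e\|\le2K^2|h_2|$. Each coefficient of $q_2$ equals $\mu$ times the preceding one plus a coefficient of $e$. Therefore
\[
 \|q_2\|\lesssim K^2|h_2| .
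\]
Next apply \eqref{decomp} with $j=2$ to $x=(q_3-1)/z$. For $m_2<i\le N_2$, the coefficient of order $i$ of $xf$ is $-c_{i+1}$. Hence $\|e\|\le K\nu_3\le K^2$, and the coefficient of order $N_2$ gives $|\mu h_2|\le\nu_3(1+\|e\|)\le2K^3$. It follows that
\[
 \|q_3\|\le1+|\mu|\,\|q_2\|+\|e\|\lesssim K^5,\qquad |h_3|\le\nu_4\|q_3\|\lesssim K^5\nu_L .
\]
Together with \eqref{lower} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_poles}]
Since $\kappa(T_j)\geq1$, we may suppose that $L\ge4$. Put $\rho=\beta^{1/4}$, which is larger than $1/2$ by Example~\ref{exa_jacobi}. For $i=2,3$ we apply Theorem~\ref{thm_gap} to $q_i(\rho z),\dots,q_L(\rho z)$, whose recurrence has the coefficients $\rho^2b_j$. By \eqref{bh},
\[
 |h_{L-1}/h_i|\le B(\beta/\rho^2)^L=B\beta^{L/2}.
\]
Lemma~\ref{lem_link} now gives $K\gtrsim\beta^{-L/12}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_runs}]
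We may suppose that all $r_j$ are nondegenerate. If no $r_j$ with $j\ge L/2$ has a pole in $|z|<\rho$, we apply Theorem~\ref{thm_poles} to this half of the run, and use that $\kappa(T_j)\lesssim\kappa(S_j)$ by \cite[Lemma~3.2]{BM}.

Otherwise let $z_0$ be a pole of $r_j$ with $|z_0|<\rho$ and $j\ge L/2$. Scale $f$ such that $\nu_j=1$, and write $r_j=p/q$ with $\|p\|^2+\|q\|^2=1$. If $f_*$ is the Taylor section of $f$ of degree $N_j-1$, then $qf_*-p$ is $z^{N_j}$ times a polynomial with at most $N$ coefficients, each of modulus at most $1$. Hence $|p(z_0)|\le N\rho^{N_j}$. On the other hand, it is shown in the proof of \cite[Theorem~4.1]{BM} that $\|S_j\|\geq1/\sqrt2$ and $\|S_j^\dagger\|\,(|p(z)|^2+|q(z)|^2)^{1/2}\ge1$ for all $z$. Taking $z=z_0$ gives $\kappa(S_j)\gtrsim\rho^{-N_j}\ge\rho^{-L}$.
\end{proof}

\begin{remark}\label{rem_map}
For real data with a nondegenerate approximant, the forward and backward condition numbers of the Pad\'e map are $\kappa_{for}=\|T^\dagger Q\|$ and $\kappa_{back}=\|Q^{-1}T\|$, where $Q$ is the triangular Toeplitz matrix with $S=QT$ \cite[Theorem~1.2]{BM}. The matrices $Q^{-1}T$ and $Q^{-1}$ have the same first column, so $\|Q^{-1}\|\lesssim\kappa_{back}$. From $S^\dagger=(T^\dagger Q)Q^{-2}$ we get $\kappa(S)\lesssim\kappa_{for}\,\kappa_{back}^2$. Thus, for a real series and a nondegenerate run, Theorem~\ref{thm_runs} also holds for $\max\{\kappa_{for},\kappa_{back}\}$, with $\gamma^{1/3}$ in place of $\gamma$.
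\end{remark}

\section{A construction and proof of Theorem~\ref{thm_many}}\label{sec6}

Let $p,q\in\mathcal P_n$ and $K\ge1$. We call $r=p/q$ {\em $(n,K)$-tame} if $r(0)=0$, if there are $\widetilde p,\widetilde q\in\mathcal P_n$ with $p\widetilde q-q\widetilde p=z^{2n}$, and if on $\overline\D$
\[
 |p|\le|q|,\qquad 1/K\le|q|\le K,\qquad|\widetilde p|\le K,\qquad|\widetilde q|\le K .
\]
For instance, $0$ is $(0,1)$-tame and $z$ is $(1,1)$-tame. If $r$ is $(n,K)$-tame and $0<a\le1$, then $ar$ is $(n,K/a)$-tame.

\begin{lemma}\label{lem_tame}
Let $r$ be $(n,K)$-tame and $a\ge1$. Then $ar$ is nondegenerate of type $[n|n]$, and its matrix $S$ satisfies $\kappa(S)\le4aK^4$.
\end{lemma}
\begin{proof}
The factor $a$ only rescales some columns of $S$, so let $a=1$. Given $w\in\mathcal P_{2n}$, write $\widetilde qw/(z^{2n}q)=F_-+F_+$, where $F_-$ is the principal part at the origin, and put
\[
 y=-qF_+=qF_--\widetilde qwz^{-2n},\qquad x=\frac{w+py}q=pF_--\widetilde pwz^{-2n}.
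\]
Both functions are analytic at $0$ and are Laurent polynomials of degree at most $n$. Thus $x,y\in\mathcal P_n$, and $qx-py=w$. Taking $L^2$ norms on the circle, we find $\|y\|\le K^3\|w\|$ and $\|x\|\le2K^3\|w\|$. So $S$ has full row rank and $\|S^\dagger\|\le\sqrt5K^3$. Finally, $\|S\|\le\sqrt2K$.
\end{proof}

Let $D\ge1$, and let $g$ be a polynomial of degree at most $D/2$ with $g(0)=0$ and $|g|\le1/2$ on $\overline\D$. With $t=(z^D+g)/4$ and $\widetilde t=4(z^D-g)$ we define, for series $F$ vanishing at $0$,
\begin{equation}\label{psi}
 \Psi(F)=t-\frac{z^{2D}F}{12+\widetilde tF}=\frac{12t-g^2F}{12+\widetilde tF}.
\end{equation}
The identity $t\widetilde t=z^{2D}-g^2$ used here is the one behind the folding of continued fractions \cite{PS}. We have
\begin{equation}\label{contraction}
 \Psi(F)-\Psi(G)=-\frac{12z^{2D}(F-G)}{(12+\widetilde tF)(12+\widetilde tG)} .
\end{equation}

\begin{lemma}\label{lem_step}
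If $r$ is $(n,K)$-tame, then $\Psi(r)$ is $(n+D,18K)$-tame. If moreover $F-r=\mathcal O(z^{2n+1})$, then $\Psi(F)-\Psi(r)=\mathcal O(z^{2(n+D)+1})$.
\end{lemma}
\begin{proof}
The matrix $\left[\begin{smallmatrix}-g^2&12t\\ \widetilde t&12\end{smallmatrix}\right]$ has degree $D$ and determinant $-12z^{2D}$. We obtain the four new polynomials by applying it to the columns $(p,q)^t$ and $-\frac1{12}(\widetilde p,\widetilde q)^t$. On $\overline\D$ we have $|t|\le3/8$ and $|\widetilde t|\le6$. So $|q|$ is multiplied by a factor between $6$ and $18$, the new $\widetilde p,\widetilde q$ are bounded by $3K/2$, and $|\Psi(r)|\le3/8+1/6<1$. The last claim follows from \eqref{contraction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_many}(a)]
Let $n_0=0$, and let $\Psi_k$ be the map \eqref{psi} with $g=0$ and $D=n_k-n_{k-1}$. The function $r_k=\Psi_1\circ\dots\circ\Psi_k(0)$ is $(n_k,18^k)$-tame. By \eqref{contraction}, $r_{k+1}-r_k$ is $\mathcal O(z^{2n_k+1})$ and is bounded by $3^{-k}$ on $\overline\D$. Hence the $r_k$ converge uniformly to a function $f$ whose $[n_k|n_k]$ Pad\'e approximant is $r_k$. Since $|f|\le1$ and $c_{n_1}=1/4$, the norm \eqref{scaling} lies in $[1/4,1]$. Lemma~\ref{lem_tame} gives $\kappa(S)\le16\cdot18^{4k}$.
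\end{proof}

In part (a) every approximant costs a constant factor. For part (b) we hide all approximants constructed so far in the polynomial $g$, so that a single step $\Psi$ reproduces all of them at a constant cost.

\begin{proof}[Proof of Theorem~\ref{thm_many}(b)]
Fix an integer $\ell\ge2$, and put $L_s=(8\ell)^s$ and $K_s=(24\cdot18^\ell)^s$. We construct functions $F_s$, analytic and bounded by $1$ on $\overline\D$ with $F_s(0)=0$, and sets $I_s\subset\{1,\dots,L_s\}$ with $\ell^s$ elements, such that for each $n\in I_s$ there is an $(n,K_s)$-tame $r$ with $F_s-r=\mathcal O(z^{2n+1})$.

We start from $F_0=z$ and $I_0=\{1\}$. Given $F_s$, let $V$ be its de la Vall\'ee Poussin mean of degree at most $4L_s$, which satisfies $|V|\le3$ on $\overline\D$ and $F_s-V=\mathcal O(z^{2L_s+1})$. Let $\Psi$ be the map \eqref{psi} with $g=V/6$ and $D=8L_s$, and denote its iterates by $\Psi^i$. We define
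\[
 F_{s+1}=\Psi^\ell(0),\qquad I_{s+1}=\{n+iD:\ n\in I_s,\ 0\le i<\ell\}.
\]
By \eqref{psi},
\begin{equation}\label{copy}
 \Psi^{\ell-i}(0)=F_s/24+\mathcal O(z^{2L_s+1}),\qquad0\le i<\ell .
\end{equation}
For $n\in I_s$ and the corresponding $r$ we thus have $\Psi^{\ell-i}(0)-r/24=\mathcal O(z^{2n+1})$. By Lemma~\ref{lem_step}, $\Psi^i(r/24)$ is $(n+iD,K_{s+1})$-tame and differs from $F_{s+1}$ by $\mathcal O(z^{2(n+iD)+1})$. This completes the induction.

By \eqref{copy} with $i=0$, there is a series $f$ with $f=24^sF_s+\mathcal O(z^{2L_s+1})$ for all $s$. Its coefficients grow at most polynomially, so $f$ is analytic in $\D$. For $n\in I_s$, the norm \eqref{scaling} for the type $[n|n]$ lies in $[1,24^s]$, and Lemma~\ref{lem_tame} gives $\kappa(S)\le4\cdot24^sK_s^4$. If $s\geq1$ and $n\in I_s\setminus I_{s-1}$, then $n\ge8^s$, and hence $\kappa(S)\le n^\alpha$ with $\alpha$ depending only on $\ell$. For $L_s\le N<L_{s+1}$, the number of such indices $n\le N$ is at least
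\[
 \ell^s-1\ge\ell^{-1}N^{\log\ell/\log(8\ell)}-1 .
\]
It remains to choose $\ell$ sufficiently large.
\end{proof}

\section{Conclusions}\label{sec7}

For every power series, a run of length $L$ on a diagonal of the Pad\'e table contains an approximant with at least one of the following three defects:
\begin{itemize}
\item it is degenerate;
\item it has a pole in the fixed disk $|z|<\rho$;
\item its linear system satisfies $\kappa(T)\gtrsim\gamma^L$.
\end{itemize}
As a consequence, runs of well-conditioned approximants have at most logarithmic length, and this order is attained. An algorithm which follows a diagonal and accepts only well-conditioned entries must therefore keep skipping entries, whatever the data.

Two questions remain open. First, we only know that the infimum of the admissible constants $\beta$ in Theorem~\ref{thm_gap} lies in $[1/4,1)$. An explicit upper bound would give numerical values for $\rho$ and $\gamma$, and would show at which degrees our results become visible in floating point arithmetic. Second, our proof needs consecutive entries, and it does not decide whether the indices with $\kappa(S)\le n^\alpha$ always have density zero. By Theorem~\ref{thm_many}(b), their number up to $N$ cannot be bounded by $N^{1-\epsilon}$ with $\epsilon>0$ independent of $\alpha$.

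\end{document}
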